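# On Strong Secrecy for Multiple Access Channels with Causal CSI and a Fully Tapped Sender

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong secrecy over a two-sender state-dependent multiple access channel is studied when both encoders know the state causally and the eavesdropper observes the input of one sender without noise. The state is assumed to be *removable*: the other sender can undo its effect by relabeling its own input. The state is then a secret between the senders, which the receiver does not have to learn. We ask for the secrecy capacity of the tapped sender as a function of the state entropy $H(S)$. For finite alphabets, this capacity is unchanged when the two inputs exchange roles. For deterministic channels, it equals $H(S)$ if and only if $H(S)$ is at most the symmetric rate of Shannon's inner bound for the two-way channel, and for large $H(S)$ it equals the symmetric rate of Shannon's outer bound. For the Gaussian channel with unit noise and equal powers $P\ge10$, we find the capacity in closed form for every $H(S)$. It saturates at $\frac12\log(P+\frac12+\frac1{16P})$, strictly above the lattice rate and strictly below the cut-set bound.

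## I. Introduction

The study of secrecy over noisy channels goes back to [1] and [2]. For multiple access channels (MACs), randomness shared by the encoders was shown in [3] to enlarge the known secrecy regions. In Gaussian networks such randomness can serve as noise that cancels at the legitimate receiver [4]. Its value has been determined in terms of degrees of freedom, both for diamond networks with tapped relays [5] and for the multiple access wiretap channel [6].

A channel state known to both encoders is one source of shared randomness. MACs with common causal channel state information (CSI) were studied in [7], and keys extracted from causal CSI were used for wiretap channels in [8]. Chen, Oechtering, Skoglund and Luo [9] combined these ideas into an inner bound for the state-dependent multiple access wiretap channel (SD-MAWC). In two of their three coding schemes, the receiver rebuilds a key from the state and then decrypts. They compare these two schemes on channels where the eavesdropper sees the input of Sender 2 exactly [9, Example 1].

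That example suggests a question. Both senders know the state, so a pad put on by Sender 2 could be taken off by Sender 1 inside the channel, and the receiver would never need it. *How fast can a fully tapped sender communicate in secret, and how much state entropy does it need?*

In this paper we study the question for removable states, a class that contains the modulo-two channel of [9, Example 1]. Some restriction is to be expected, since for general states the capacity is unknown even without secrecy [7]. We prove three results.

- For finite alphabets, the capacity does not depend on which of the two inputs belongs to the tapped sender.
- For deterministic channels, Shannon's two bounds for the two-way channel [10] each have an exact operational meaning in this problem.
- For the Gaussian channel with equal powers $P\ge10$, the whole tradeoff between state entropy and secrecy rate is determined. The converse allows arbitrarily dependent inputs.

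The closest earlier results are achievability results. With unlimited shared randomness, the input of Sender 1 acts as a noncausal state for Sender 2, and the rates we achieve follow from the bounds in [11], [12]. The symmetry we find is an operational form of the analogy between wiretap and Gel'fand–Pinsker channels [13]. The rate $\frac12\log(P+\frac12)$ is the lattice rate of [14], [15]. The contributions here are the exact cost in state entropy and the converses. The Gaussian converse uses concavity of mutual information in the signal-to-noise ratios [16], hypercontractivity [17], and a bound on dependence due to Ozarow [18].

Section II defines the model and Section III states the results. Section IV gives the coding scheme, and Section V gives examples. The remaining proofs are in the appendices.

## II. Notations and Definitions

Capital letters denote random variables, and boldface denotes sequences of length $n$. We write $h(\cdot)$ for differential entropy and $h_2(\cdot)$ for binary entropy. Logarithms are binary, except in Appendices C and D, where information is measured in nats. The states are i.i.d. on a finite set, and
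$$K:=H(S).$$

**Definition 1.** An SD-MAWC has a *tapped sender* if $Z=X_2$. Its state is *removable* if there are a MAC $W$ and permutations $\pi_s$ of $\mathcal X_1$ such that
$$P_{Y|X_1X_2S}(y|x_1,x_2,s)=W(y|\pi_s(x_1),x_2).$$

Examples are $Y=X_1\oplus X_2\oplus S$, $Y=(X_1\oplus S)X_2$, and any channel on which the state does not act. We also consider the *Gaussian channel*
$$Y=\theta(S)X_1+X_2+N,\qquad Z=X_2,\tag{1}$$
where $\theta(S)\in\{-1,1\}$, $N\sim\mathcal N(0,1)$, and $\mathbb E\|\boldsymbol X_j\|^2\le nP$ for $j=1,2$.

**Definition 2.** In a code of length $n$ and rate $R$, the message $M$ is uniform on $[1:2^{nR}]$. At time $i$, Sender 2 transmits a function of $(M,S^i,L_2)$ and Sender 1 transmits a function of $(S^i,L_1)$. Here $L_1,L_2$ are independent, finitely valued private random variables. The receiver estimates $M$ from $\boldsymbol Y$ alone.

**Definition 3.** A rate is *achievable* if there are codes with $P_e\to0$ and $I(M;\boldsymbol Z)\to0$. The supremum of the achievable rates is denoted by $C(K)$.

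A message of Sender 1 can be absorbed into $L_1$, so $C(K)$ is also the largest $R_2$ in the secrecy capacity region. Sender 1 knows the current state and therefore controls $\pi_S(X_1)$. From now on $X_1$ denotes this effective input, except where a channel is written with $S$ in it.

## III. Main Results

For $k\ge1$, let $(U,V,X_1^k,X_2^k)$ be finitely valued, and let $Y^k$ be the output of $W$ for the inputs $(X_1^k,X_2^k)$. Define
$$\Psi=\frac1k\min\left\{\begin{aligned}&I(V;Y^k|U)-\max_{j=1,2}I(V;X_j^k|U),\\&kK-I(X_1^k;X_2^k|U)-I(V;X_1^k,X_2^k|Y^k,U)\end{aligned}\right\}.\tag{2}$$

**Theorem 1.** For finite alphabets, a tapped sender and a removable state, $C(K)=\sup\Psi$, where the supremum is over all $k$ and all such random variables. In particular, the MACs $W(y|x_1,x_2)$ and $W'(y|x_2,x_1):=W(y|x_1,x_2)$ have the same $C(K)$ for every $K$.

The second statement holds because (2) is symmetric in the two inputs. The code itself is not symmetric, since one sender knows the message and is tapped, while the other does not know it and is hidden. The symmetry arises because both inputs must be independent of the message, exactly for one and asymptotically for the other.

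Now let $W$ be deterministic, $Y=f(X_1,X_2)$. Define
$$R_{\rm in}=\max_{X_1-U-X_2}\ \min_jH(Y|X_j,U),\qquad R_{\rm out}=\max_{P_{X_1X_2}}\ \min_jH(Y|X_j).$$
These are the symmetric rates of Shannon's inner and outer bounds for the two-way channel with common output $Y$ [10].

**Theorem 2.** Suppose that the alphabets are finite, Sender 2 is tapped, the state is removable and $W$ is deterministic.

(a) $C(K)\le K$, with equality if and only if $K\le R_{\rm in}$.

(b) $C(K)\le R_{\rm out}$. Equality holds when $K\ge R_{\rm out}+I(X_1;X_2)$ for some distribution attaining $R_{\rm out}$.

(c) If one of the inputs is determined by the other input and the output, then for every $K$,
$$C(K)=\max_{P_{UX_1X_2}}\min\{H(Y|X_1,U),\ H(Y|X_2,U),\ K-I(X_1;X_2|U)\}.\tag{3}$$

For the Gaussian channel both of Shannon's bounds equal $\frac12\log(1+P)$. The next theorem shows that this value is not attained when $P\ge10$.

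**Theorem 3.** For the Gaussian channel (1) with $P\ge10$,
$$C(K)=\begin{cases}K,&2^{2K}\le P+\frac12,\\[2pt]K+\frac12\log(1-\rho^2),&P+\frac12<2^{2K}<P+\frac{2P}{4P-1},\\[2pt]\frac12\log\left(P+\frac12+\frac1{16P}\right),&2^{2K}\ge P+\frac{2P}{4P-1},\end{cases}$$
where $\rho=1-\dfrac1{2(2^{2K}-P)}$ in the second case.

In the first regime, each bit of state entropy gives one secret bit. In the second, the senders spend part of the entropy on correlating their inputs *negatively*, with coefficient $-\rho$. This stops helping at $\rho=1/(4P)$.

The converses of all three theorems hold even under the weak constraint $I(M;\boldsymbol Z)=o(n)$. We do not obtain a single-letter formula between the ranges in (a) and (b) of Theorem 2 unless (c) applies. Gaussian channels with $P<10$ or unequal powers are also left open.

## IV. Coding Scheme for Theorem 1

We show that every rate $0<R<\Psi$ is achievable. The proof also covers the Gaussian channel whenever $\mathbb E\|X_j^k\|^2<kP$. We treat $k$ channel uses as one symbol, drop the superscript $k$, and take $m$ i.i.d. copies of $(U,V,X_1,X_2,Y)$. We call this the *source model*.

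We use the random binning method of [19] in the following form.

**Lemma 1.** Let $(A_1^m,A_2^m,B^m)$ be i.i.d. and finitely valued. Bin $A_1^m$ and $A_2^m$ independently and uniformly at random, at rates satisfying
$$r_1<H(A_1|B),\qquad r_2<H(A_2|B),\qquad r_1+r_2<H(A_1,A_2|B).$$
Then the bin indices are uniform and independent of $B^m$, up to an expected total variation that is exponentially small in $m$. The same holds for a single sequence.

*Proof.* Discard the atypical triples, which have exponentially small probability, and put $N_j=2^{mr_j}$. Given $B^m$, only pairs of sequences that share a component contribute to the variance of the mass of a bin pair. Hence $(N_1N_2)^2$ times this variance is at most
$$N_12^{-m(H(A_1|B)-\delta)}+N_22^{-m(H(A_2|B)-\delta)}+N_1N_22^{-m(H(A_1,A_2|B)-\delta)},$$
where $\delta>0$ is as small as we wish. The Cauchy–Schwarz inequality gives the claim. ∎

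*Rate Selection:* For $0<\delta<kK$, set
$$R_F=H(V|Y,U)+\delta,\qquad R_E=[H(X_1|U)-kK+\delta]^+.$$
For small $\delta$, the first term of (2) gives
$$kR+R_F<H(V|X_j,U),\qquad j=1,2.\tag{4}$$
Note that $H(V|Y,U)-H(V|X_1,X_2,U)=I(V;X_1,X_2|Y,U)$. So if $R_E>0$, the second term of (2) gives
$$R_E<H(X_1|X_2,U),\qquad kR+R_F+R_E<H(V,X_1|X_2,U).\tag{5}$$

*Codebook Generation:* Assign to each $v^m$ independent random indices $M$ and $F$ of rates $kR$ and $R_F$. Assign to each $x_1^m$ a random index $E$ of rate $R_E$, which is constant if $R_E=0$. We can fix the assignments so that the source model has the following properties, with exponentially small errors in total variation in 1), 2) and 4).

1. $(M,F)$ is uniform and independent of $(X_1^m,U^m)$.
2. $(M,F,E)$ is uniform and independent of $(X_2^m,U^m)$.
3. $V^m$ can be recovered from $(Y^m,U^m,F)$ with vanishing error probability.
4. On average over $(U^m,E)$, the distribution $P_{X_1^m|U^mE}$ can be simulated by a function of $(U^m,E)$ and $km$ independent states.

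Properties 1) and 2) follow from Lemma 1 with (4) and (5). Property 3) is the Slepian–Wolf theorem.

For 4), the expected number of conditionally typical sequences in the bin of $X_1^m$ is at most
$$1+2^{m(H(X_1|U)+\delta/4-R_E)}\le1+2^{m(kK-3\delta/4)}.$$
Every typical state sequence has probability at most $2^{-m(kK-\delta/4)}$. Inverting the distribution function simulates a law on $L$ points, from atoms of mass at most $q$, with error at most $Lq$. Here the expected value of $Lq$ is exponentially small, as are the atypical probabilities.

*Encoding:* There are $B+1$ blocks of $km$ channel uses, and the first carries no message. For the moment let $(U^m,E,F)$ be public, with $(U^m,E)$ distributed as in the source model and $F$ uniform and independent of them.

In block $b\ge2$, both senders compute $X_1^m$ from the states of block $b-1$, using 4). Sender 1 transmits it, applying $\pi_{S_i}^{-1}$ at each time $i$. Sender 2 draws $X_2^m$ from the source-model distribution $P_{X_2^m|X_1^mU^mMF}$, where $M$ is the message of the block.

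*Decoding:* The receiver recovers $V^m$ by 3) and outputs its index $M$.

*Analysis:* By 1) and 4), the law of $(U^m,E,F,M,X_1^m,X_2^m,Y^m)$ is exponentially close to that of the source model. The error probability therefore vanishes. By 2) and the continuity of conditional entropy,
$$I(M;X_2^m|U^m,E,F)\to0.$$
In the Gaussian case, the probability that an empirical power exceeds a suitable $P'<P$ also vanishes.

Fix a value of $(U^m,E,F)$ for which all these quantities vanish. The inputs are bounded, so the power constraints then hold. The message and the effective inputs of block $b$ involve only the states of block $b-1$ and fresh private randomness. The blocks are thus independent, and the total leakage is the sum of $B$ vanishing terms. Letting $B$ grow gives the rate $R$.

## V. Examples and Applications

**Example 1.** Let $Y=X_1\oplus X_2\oplus S$ with $S\sim\mathrm{Bernoulli}(p)$, as in [9, Example 1]. Then $R_{\rm in}=1$, so $C=h_2(p)$ for every $p$. The switch channel of the same example does not have a removable state and is not covered here.

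**Example 2.** Let $Y=(X_1\oplus S)X_2$ with $S\sim\mathrm{Bernoulli}(p)$ and $p\le\frac12$. Then $W$ is the binary multiplying channel, for which [10]
$$R_{\rm in}\approx0.6169,\qquad R_{\rm out}=\log\frac{1+\sqrt5}2\approx0.6942.$$
The outer bound is attained by $P(0,1)=P(1,0)=p^*:=(5-\sqrt5)/10$ and $P(1,1)=1/\sqrt5$. Under this distribution $H(Y|X_1)=H(X_2|X_1)$, so $R_{\rm out}+I(X_1;X_2)=h_2(p^*)$.

Theorem 2 now shows that $C=h_2(p)$ exactly when $h_2(p)\le R_{\rm in}$, and that
$$C=\log\frac{1+\sqrt5}2\qquad\text{for }p^*\le p\le\tfrac12.$$
A receiver that had to recover both a key and an independent ciphertext from the binary output could not exceed rate $\frac12$.

**Example 3.** Let $Y=(X_2,X_1X_2)$ with binary inputs, and let the state not act on the channel. Both of Shannon's bounds equal $\max_q\min\{q,h_2(q)\}\approx0.7729$. The two senders have different links to the receiver. Yet whichever of them is tapped, its secrecy capacity is the smaller of $K$ and this number.

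**Example 4.** For the Gaussian channel with $P=10$, the capacity equals $K$ up to $1.6962$ bits and saturates at $1.6966$ bits. The cut-set bound is $1.7297$ bits. Decoding both a key and a ciphertext gives at most $\frac14\log(1+4P)\approx1.3394$ bits. Almost all of the gain thus comes from removing the pad in the channel, and only a little from correlating the inputs.

## Appendix A: Converse of Theorem 1

Consider codes of an achievable rate $R$, for a finite or Gaussian channel. The effective input $\boldsymbol X_1$ is a function of $(\boldsymbol S,L_1)$, so $I(M;\boldsymbol X_1)=0$. Secrecy gives $I(M;\boldsymbol X_2)=o(n)$, and Fano's inequality gives $H(M|\boldsymbol Y)=o(n)$. Hence
$$nR\le I(M;\boldsymbol Y)-\max_jI(M;\boldsymbol X_j)+o(n).\tag{6}$$
In particular, $nR\le I(M;\boldsymbol Y|\boldsymbol X_j)+o(n)$ for $j=1,2$.

The Markov chains $\boldsymbol X_1-\boldsymbol S-(M,\boldsymbol X_2)$ and $M-(\boldsymbol X_1,\boldsymbol X_2)-\boldsymbol Y$ give
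$$\begin{aligned}nK&\ge I(\boldsymbol X_1;M,\boldsymbol X_2)\\&\ge I(\boldsymbol X_1;\boldsymbol X_2)+I(M;\boldsymbol Y|\boldsymbol X_2)\\&\ge I(\boldsymbol X_1;\boldsymbol X_2)+nR-o(n).\end{aligned}\tag{7}$$

In (2), take $k=n$, $V=M$ and $U$ constant. Since $I(M;\boldsymbol X_1,\boldsymbol X_2|\boldsymbol Y)\le H(M|\boldsymbol Y)=o(n)$, inequalities (6) and (7) give $\Psi\ge R-o(1)$. ∎

## Appendix B: Proof of Theorem 2

Taking $k=1$ and $V=Y$ in (2) shows that the right side of (3) is always achievable. This gives the direct parts of (a), (b) and (c).

For the converses, (7) gives $C(K)\le K$, and (6) gives
$$nR\le H(\boldsymbol Y|\boldsymbol X_j)+o(n),\qquad j=1,2.\tag{8}$$
Let $J$ be an independent index, uniform on $[1:n]$. Part (b) follows from $H(\boldsymbol Y|\boldsymbol X_j)\le nH(Y_J|X_{jJ})$.

For (a), suppose that $C(K)=K>0$, and let $\epsilon>0$ be small. By (7), there are long codes of rate $K-\epsilon$ with $I(\boldsymbol X_1;\boldsymbol X_2)\le2\epsilon n$. We apply the wringing argument of [20].

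Start with a constant $U$. While some $i$ has $I(X_{1i};X_{2i}|U)>\sqrt\epsilon$, append $(X_{1i},X_{2i})$ to $U$. Each step lowers $I(\boldsymbol X_1;\boldsymbol X_2|U)$ by more than $\sqrt\epsilon$, so there are at most $2\sqrt\epsilon\,n$ steps. At the end, $I(X_{1J};X_{2J}|U,J)\le\sqrt\epsilon$, and (8) gives
$$K-\epsilon\le H(Y_J|X_{jJ},U,J)+2\sqrt\epsilon\log(|\mathcal X_1||\mathcal X_2|)+o(1).$$
Replace each conditional input distribution given $(U,J)$ by the product of its marginals. By Pinsker's inequality and uniform continuity, the entropies change by an amount that vanishes with $\epsilon$. Thus $K\le R_{\rm in}$.

Part (c) concerns the class of channels in [21]. By Theorem 1 we may assume that $X_2$ is a function of $(X_1,Y)$. With $U_i=(X_2^{i-1},Y^{i-1})$,
$$\begin{aligned}H(\boldsymbol Y|\boldsymbol X_2)&\le\sum_iH(Y_i|X_{2i},U_i),\\H(\boldsymbol Y|\boldsymbol X_1)=H(\boldsymbol X_2|\boldsymbol X_1)&=\sum_iH(X_{2i}|\boldsymbol X_1,U_i)\\&\le\sum_iH(X_{2i}|X_{1i},U_i)=\sum_iH(Y_i|X_{1i},U_i).\end{aligned}$$
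Also $H(\boldsymbol X_2)\ge\sum_iH(X_{2i}|U_i)$. Subtracting the bound on $H(\boldsymbol X_2|\boldsymbol X_1)$ gives
$$I(\boldsymbol X_1;\boldsymbol X_2)\ge\sum_iI(X_{1i};X_{2i}|U_i).$$
Now (7) and (8) give (3) with $U=(U_J,J)$. ∎

## Appendix C: Proof of Theorem 3

For $0\le\rho\le1/(4P)$, define
$$\alpha=2P(1-\rho),\qquad\beta=2P(1+\rho),\qquad d=\beta-\alpha\in[0,1],$$
$$r(\rho)=\frac12\ln\frac{(1+\alpha)\beta}{4P},\qquad g(\rho)=-\frac12\ln(1-\rho^2).$$
Then
$$e^{2r(\rho)}=P(1-\rho^2)+\frac{1+\rho}2,\qquad e^{2(r(\rho)+g(\rho))}=P+\frac1{2(1-\rho)}.$$
So the theorem makes three assertions:

- $C=K$ for $K\le r(0)$;
- $C=r(\rho)$ for $K=r(\rho)+g(\rho)$ with $0<\rho\le1/(4P)$;
- $C=r(1/(4P))$ for all larger $K$.

*Direct Part:* It suffices to achieve $\min\{r(\rho),K-g(\rho)\}$. We use linear hashing, following [22], [23].

Let $(G_1,G_2)$ be centered Gaussian variables with variance $P'<P$ and correlation coefficient $-\rho$. Round each to the nearest point of $\epsilon\mathbb Z$ and clip it to a large finite range. Call the results $X_1,X_2$, and put $T=X_1+X_2$. By data processing, $I(X_1;X_2)\le g(\rho)$.

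We have $I(T;X_1)=H(T)-H(X_2|X_1)$. Before clipping,
$$H(T)\le\tfrac12\ln\left(2\pi e\left(\operatorname{Var}T+\tfrac{\epsilon^2}{12}\right)\right)-\ln\epsilon,\qquad H(X_2|X_1)\ge h(G_2|G_1)-\ln\epsilon.$$
For fixed $\epsilon$, the effect of clipping vanishes as the range grows. Then let $\epsilon\to0$ and $P'\to P$. In the limit $I(T;X_j)$ is at most $\frac12\ln(4P/\beta)$, and by lower semicontinuity $I(T;Y)$ is at least $\frac12\ln(1+\alpha)$. So for any $\delta>0$ we can arrange that both powers are below $P$ and
$$H(T|X_j)-H(T|Y)\ge r(\rho)-\delta,\qquad j=1,2.$$

Regard $X_j/\epsilon$ as elements of a prime field so large that $T$ is determined by its residue, and take $k$ i.i.d. copies. Random linear maps are pairwise-independent hashes. Hence there is a linear map $A$ of rate at most $H(T|Y)+\delta$ such that $T^k$ can be recovered from $(AT^k,Y^k)$ with vanishing error probability.

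Set $V=T^k$ and $U=(AX_1^k,AX_2^k)$. Then $H(V|Y^k,U)=o(k)$. Given $X_j^k$, the variable $U$ adds only the hash of the other input, so
$$H(V|X_j^k,U)\ge k[H(T|X_j)-H(T|Y)-\delta].$$
Conditioning on a function of one argument cannot increase mutual information, so $I(X_1^k;X_2^k|U)\le kg(\rho)$. Therefore
$$\Psi\ge\min\{r(\rho)-2\delta,\ K-g(\rho)\}-o(1),$$
and Section IV applies.

*Converse:* The main step is the following inequality, proved in Appendix D.

**Lemma 2.** Let $P\ge10$, $0<\rho\le1/(4P)$ and
$$\mu=\frac{(1-d)\alpha}{d(1+\alpha)}.$$
Let $(V,X_1,X_2)$ be finitely valued, with $X_j\in\mathbb R^n$ and $\mathbb E\|X_1\|^2+\mathbb E\|X_2\|^2\le2nP$. Let $Y=X_1+X_2+N$, where $N\sim\mathcal N(0,I_n)$ is independent of them. Then
$$I(V;Y)-\frac{I(V;X_1)+I(V;X_2)}2-\mu I(X_1;X_2)\le n[r(\rho)-\mu g(\rho)].\tag{9}$$

Apply the lemma with $V=M$. Together with (6) and (7), it gives
$$(1+\mu)R\le r(\rho)+\mu(K-g(\rho)).$$
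If $K=r(\rho)+g(\rho)$, this says $R\le r(\rho)$. At $\rho=1/(4P)$ we have $\mu=0$, so $R\le r(1/(4P))$ for every $K$. The first regime follows from (7) alone. ∎

## Appendix D: Proof of Lemma 2

The proof bounds the excess in (9) by a signed sum of divergences from a Gaussian law. There is one such bound for each value of a parameter $w$. We then show that the bounds for four chosen values cannot all be positive.

Throughout, $\alpha+\beta=4P$, $\alpha\ge19.5$ and $20\le\beta\le\alpha+1$. Write $X=(X_1,X_2)$ and
$$T=X_1+X_2,\quad\Delta=X_1-X_2,\quad\tau=\mathbb E\|T\|^2-n\alpha,\quad\eta=\mathbb E\|\Delta\|^2-n\beta.$$
The power constraint says that $\tau+\eta\le0$.

The *reference input* $X^*$ is centered Gaussian, with independent $T^*\sim\mathcal N(0,\alpha I)$ and $\Delta^*\sim\mathcal N(0,\beta I)$. Under it, $X_2+\rho X_1=(\beta T-\alpha\Delta)/(4P)$ is independent of $X_1$ and has variance $\sigma^2=\alpha\beta/(4P)$ per coordinate. The same holds with the inputs exchanged. For the actual input,
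$$\tfrac12\left(\mathbb E\|X_2+\rho X_1\|^2+\mathbb E\|X_1+\rho X_2\|^2\right)=n\sigma^2+\zeta,\qquad\zeta=\frac{\beta^2\tau+\alpha^2\eta}{16P^2}.$$

Let $O$ be a linear function of $X$ plus independent Gaussian noise. We write $\mathsf D(O)$ for the Kullback–Leibler divergence of its law from its law under $X^*$. All such divergences below are finite. If the reference law is $\mathcal N(0,vI_n)$, then
$$h(O)=\frac n2\ln(2\pi ev)+\frac{\mathbb E\|O\|^2-nv}{2v}-\mathsf D(O).\tag{10}$$

We need three known facts. The noise vectors $N,N',N_\pm$ are standard Gaussian and independent of everything else.

**(F1)** For finitely valued vectors $A_+,A_-$, the function
$$(\lambda_+,\lambda_-)\mapsto I\left(A_+,A_-;\sqrt{\lambda_+}A_++N_+,\sqrt{\lambda_-}A_-+N_-\right)$$
is concave on $[0,\infty)^2$. This is the concavity of mutual information in the coordinate signal-to-noise ratios [16, Sec. IV]. The Hessian in those variables is $-\frac12\mathbb E[\Phi\circ\Phi]$, where $\Phi$ is the posterior covariance matrix and $\circ$ is the entrywise product.

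**(F2)** If $A$ and $B$ are independent under the reference, with laws $\mathcal N(0,v_AI)$ and $\mathcal N(0,v_BI)$, then
$$\tfrac12[\mathsf D(A+B)+\mathsf D(A-B)]\le\frac{\max\{v_A,v_B\}}{v_A+v_B}\,\mathsf D(A,B).$$
This is the entropy form of hypercontractivity [17], [24]. Indeed, put $p=1+|v_A-v_B|/(v_A+v_B)$. Under the reference, $\mathbb E[f_+(A+B)f_-(A-B)]\le\|f_+\|_p\|f_-\|_p$. Take $f_\pm^p$ to be the likelihood ratios of $A\pm B$, and apply the variational formula for $\mathsf D(A,B)$.

**(F3)** If $A$ has reference law $\mathcal N(0,vI)$, then $\mathsf D(A+\sqrt{v'}N)\le\frac v{v+v'}\mathsf D(A)$. This is the entropy power inequality in its linear form, combined with (10).

### Step 1: Removing $V$

For $w>0$, put
$$y=\sqrt{w/\beta},\qquad x=\frac{1+w}{\sqrt{w\beta}},\qquad Y_w=y\Delta+N',\qquad O_\pm=xT\pm y\Delta+N_\pm.$$
Note that $x-y=1/\sqrt{w\beta}$. Assume that $x<1$.

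Given $V$, apply (F1) to $A_\pm=xT\pm y\Delta$ at the points $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. After a rotation, the observation at the midpoint is $(xT+N,\,y\Delta+N')$, which is a degraded version of $(Y,Y_w)$. Hence
$$I(X;Y,Y_w|V)\ge\tfrac12[I(X;O_+|V)+I(X;O_-|V)].$$
Moreover,
$$I(X;O_+|V)\ge I(X_1;O_+|V)\ge I(X_1;O_+)-I(V;X_1),$$
and likewise for $O_-$ and $X_2$. Finally, $I(V;Y)\le I(X;Y,Y_w)-I(X;Y,Y_w|V)$. Combining these bounds,
$$\begin{aligned}L&:=I(V;Y)-\tfrac12[I(V;X_1)+I(V;X_2)]\\&\le I(X;Y,Y_w)-\tfrac12[I(X_1;O_+)+I(X_2;O_-)].\end{aligned}\tag{11}$$

Let $b_+(w)$ be the conditional divergence of $(x-y)(X_2+\rho X_1)+N$ from its reference law, given $X_1$. Define $b_-(w)$ with the inputs exchanged, and set
$$a(w)=\frac{\mathsf D(O_+)+\mathsf D(O_-)}2,\qquad b(w)=\frac{b_+(w)+b_-(w)}2,\qquad c(w)=\mathsf D(Y,Y_w).$$
By (10) and its conditional version,
$$\begin{aligned}I(X;Y,Y_w)&=\frac n2\ln[(1+\alpha)(1+w)]+\frac\tau{2(1+\alpha)}+\frac{w\eta}{2\beta(1+w)}-c(w),\\\tfrac12[I(X;O_+)+I(X;O_-)]&=\frac n2\ln v+\frac{x^2\tau+y^2\eta}{2v}-a(w),\\\tfrac12[I(X_2;O_+|X_1)+I(X_1;O_-|X_2)]&=\frac n2\ln u+\frac\zeta{2w\beta u}-b(w),\end{aligned}$$
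where
$$v=1+x^2\alpha+w=\frac{(1+w)(4Pw+\alpha)}{w\beta},\qquad u=1+\frac{\sigma^2}{w\beta}=\frac{4Pw+\alpha}{4Pw}.$$
The right side of (11) is the first of these three lines, minus the second, plus the third. The parameter $w$ cancels from everything except the divergences:
$$L\le nr(\rho)+\frac{(\beta-1)\tau}{8P(1+\alpha)}+\frac{\alpha\eta}{8P\beta}+a(w)-b(w)-c(w).\tag{12}$$

### Step 2: The cost of dependence

Let $O=Y_{d/\alpha}$. As in [18],
$$\begin{aligned}I(X_1;X_2)&\ge I(X_1;X_2)-I(X_1;X_2|O)\\&=I(X;O)-I(X_2;O|X_1)-I(X_1;O|X_2).\end{aligned}$$
Apply (10), and drop the two nonnegative conditional divergences. This gives
$$\begin{aligned}I(X;O)&=\frac n2\ln\frac\beta\alpha+\frac{d\eta}{2\beta^2}-\mathsf D(O),\\I(X_2;O|X_1)+I(X_1;O|X_2)&\le n\ln\frac\beta{2P}+\frac{2Pd\,\zeta}{\alpha\beta^2}.\end{aligned}$$
Therefore
$$I(X_1;X_2)\ge ng(\rho)-\frac{d\tau}{8P\alpha}+\frac{d\eta}{8P\beta}-\mathsf D(O).\tag{13}$$

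For $w\ge d/\alpha$, the observation $O$ has the law of a scaled $Y_w$ plus noise. By (F3) and data processing,
$$\mu\mathsf D(O)\le\mu\,\frac d\beta\,\frac{1+w}w\,\mathsf D(Y_w)\le\frac{1+w}{20w}\,c(w),$$
where we used $\mu d\le1$ and $\beta\ge20$.

Subtract $\mu$ times (13) from (12). By the choice of $\mu$, both $\tau$ and $\eta$ receive the coefficient $\alpha/(8P(1+\alpha))>0$. Their total contribution is therefore nonpositive. So if (9) fails, then
$$a(w)>b(w)+\left(1-\frac{1+w}{20w}\right)c(w)\tag{14}$$
for every $w\ge d/\alpha$ with $x<1$.

### Step 3: Two comparisons between the divergences

*First comparison.* Let $w'=w/(1-x^2)$. The vectors $xY\pm\sqrt{1-x^2}\,Y_{w'}$ have the laws of $O_\pm$. Their two summands have reference variances
$$v_A=x^2(1+\alpha),\qquad v_B=1-x^2+w.$$
Here $v_A\ge x^2\beta\ge1+w\ge v_B$, and
$$\frac{v_A+v_B}{v_A}=\frac{\alpha+w\beta/(1+w)}{1+\alpha}\ge0.95\,\frac{1+2w}{1+w}.$$
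By data processing, $c$ is nondecreasing. Hence (F2) gives
$$c(w'')\ge0.95\,\frac{1+2w}{1+w}\,a(w)\qquad\text{whenever }w''\ge\frac w{1-x^2}.\tag{15}$$

*Second comparison.* Let $w_0=1/12$ and $t=4Pw_0/\alpha$. Put $\tilde X=X+\sqrt t\,G$, where $G$ is an independent copy of $X^*$.

The noise in $\tilde X_2+\rho\tilde X_1$ has variance $t\sigma^2=w_0\beta$ and is independent of $G_1$. By convexity of divergence, the conditional divergence of this vector given $\tilde X_1$ is at most its conditional divergence given $(X_1,G_1)$. The latter equals $b_+(w_0)$. The chain rule thus gives $\mathsf D(\tilde X)\le\mathsf D(\tilde X_1)+b_+(w_0)$.

Average this with the symmetric bound. Since $\tilde X_{1,2}=(\tilde T\pm\tilde\Delta)/2$, fact (F2) gives
$$\mathsf D(\tilde X)\le\frac\beta{4P}\mathsf D(\tilde X)+b(w_0).$$
Therefore
$$\mathsf D(\tilde X)\le\frac{4P}\alpha\,b(w_0)\le\frac{80}{39}\,b(w_0).$$

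Now take $w=8/5$, for which $1.6\le x^2\alpha\le4.225$. The noise in $x\tilde T\pm y\tilde\Delta$ has variance
$$t(x^2\alpha+w)\le\frac1{12}\cdot\frac{80}{39}\cdot5.825<1.$$
So $O_\pm$ can be obtained from these two vectors by adding noise. By data processing and (F2),
$$a(8/5)\le\frac{4.225}{5.825}\cdot\frac{80}{39}\,b(w_0)\le1.49\,b(w_0).\tag{16}$$

### Step 4: The contradiction

Suppose that (9) fails. Use the four values of $w$ below, which all exceed $2/39\ge d/\alpha$. The bounds on $x^2$ follow from $x^2\le(1+w)^2/(20w)$.

| $w$ | $x^2\le$ | $w/(1-x^2)\le$ | coefficient in (14) | factor in (15) $\ge$ |
|---|---|---|---|---|
| $1/12$ | $169/240$ | $20/71$ | $0.35$ | $1$ |
| $1$ | $0.2$ | $5/4$ | $0.9$ | $1.425$ |
| $5/4$ | $0.2025$ | $1.568$ | $0.91$ | $1.477$ |
| $8/5$ | $0.21125$ | – | $0.91875$ | – |

The third column shows that (15) applies from each row to the next. Using (14) and (15) in turn,
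$$\begin{aligned}a(1/12)&>b(w_0),\\a(1)&>0.9\,a(1/12),\\a(5/4)&>0.91\cdot1.425\,a(1),\\a(8/5)&>0.91875\cdot1.477\,a(5/4).\end{aligned}$$
Thus $a(8/5)>1.58\,b(w_0)$. Since $b(w_0)\ge0$, this contradicts (16), and (9) is proved. ∎
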